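# Remapping Data on Arbitrary Undirected Networks with Memory Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a parallel computation is rebalanced, its data must travel through memories that are already nearly full. Pınar and Hendrickson modeled this as the *minimum phase remapping problem*, for a completely connected machine without bandwidth limits. We study the problem on any connected undirected store-and-forward network, with any link bandwidths and port limits. Data items have unit size, and each processor has a total memory of at least two units. The free memory may be placed arbitrarily, and may be a single unit in the whole machine. We show that a linear program determines the optimal number of phases to within an absolute constant factor. We also give a randomized algorithm that finds such a schedule in expected time polynomial in the total memory. A factor below 4/3 is NP-hard to achieve. As a consequence, on single-port machines one free unit per processor, before and after the remapping, is as good as unlimited memory up to a constant factor.

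## 1. INTRODUCTION

A memory-limited simulation has little room to spare for communication. Yet whenever its load is rebalanced, every item that moves needs an empty place to move into. Pınar and Hendrickson [15] asked how much this slows a remapping down. For $T$ items to be moved and $M$ free units, they observed that $\lceil T/M\rceil$ phases are necessary and showed that $\lceil 3T/2M\rceil+1$ suffice.

In their model any processor can use any other processor's free memory at once. On a network this is no longer so. Free memory has a location, and bringing it to where it is needed takes time and bandwidth. Moreover, an item can pass through a full processor only by displacing other data, which must later be put back. We give an approximation algorithm that accounts for all of these costs.

Formally, let $G$ be a connected undirected graph of processors. Processor $v$ has $c_v\ge2$ memory *slots* and a port limit $p_v$. Link $e$ has a bandwidth $b_e$. Port limits and bandwidths are positive integers or infinite. Each *item* fills one slot and has a source and a destination. The initial and final placements both fit in memory, and they leave $M\ge1$ slots free. In one *phase* each item may cross one link, subject to three rules.

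- At most $b_e$ items cross link $e$.
- Processor $v$ sends and receives at most $p_v$ items in total.
- A processor receives no more items than it had free slots at the start of the phase.

Any item may be moved, even one that is already at its destination. Rearranging the slots of one processor costs nothing. Let OPT be the least number of phases that brings every item to its destination, and let $N=\sum_v c_v$. We assume that some item has to move. We may also assume $p_v\le c_v$ and $b_e\le N$, since larger values never bind.

Our main result, Theorem 6.4, is that a schedule with $O(\mathrm{OPT})$ phases can be found in expected time polynomial in $N$. The constant is absolute. It does not depend on the network, the capacities or the free memory.

In §2 we discuss hardness and explain why simple lower bounds fail. A stronger bound, based on flows, is given in §3 and rounded in §4. In §5 we show how to route through full memory, and in §6 we assemble the algorithm.

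The closest earlier work follows three lines. The first treats limited memory on a complete network. Besides [15], it includes the single-port migration algorithms of Hall et al. [8], which assume spare space at every device.

The second treats arbitrary networks with room set aside for routing. Leighton, Maggs and Rao [12] scheduled packets on given paths in $O(\text{congestion}+\text{dilation})$ steps (see also [16]). Srinivasan and Teo [17] obtained a constant-factor approximation when the paths must be chosen too. These schedules use an initially empty buffer at every link and unlimited storage at sources and destinations. The undirected case of the result in [17] is our theorem with ample memory, unit bandwidths and no port limits.

The third is pebble motion, which usually allows one item per vertex [11]. Demaine et al. [6] approximate the makespan within a constant on grids, in a model where full cycles may rotate. McManamon and Yu [13] give recent makespan bounds for synchronous motion on graphs. We know of no earlier constant-factor approximation on general networks in which free space is scarce.

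We borrow several techniques and credit them where they are used.

## 2. COMPLEXITY

The familiar link between data migration and edge coloring (see [8]) rules out an approximation scheme unless P = NP.

THEOREM 2.1. *It is NP-hard to decide whether* $\mathrm{OPT}\le3$, *and hence to approximate* OPT *within a factor below 4/3.*

PROOF. Take a connected cubic graph with $c_v=6$ and $p_v=1$. For each edge, create one item that must go from one end to the other. The moves of a phase form a matching, so three phases contain at most as many moves as there are items. A three-phase schedule is therefore the same as a 3-edge-coloring, whose existence is NP-hard to decide [9]. □

Following [15], we view each free unit as a *token*. When an item moves from $u$ to $v$, a token moves from $v$ to $u$.

Consider $n$ paths of $n$ links joined at a common end, which holds the only token. Suppose that two items must be exchanged across the far link of each path. Then $T/M$, the diameter and the optimum with unlimited memory are all $O(n)$. But the token has to cross every link, so $\mathrm{OPT}\ge n^2$. A useful lower bound must therefore charge for the travel of tokens between transfers.

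## 3. MULTI-COMMODITY FLOW FORMULATION

Call an item *active* if its source and destination differ. Fix an initial and a final slot for each item, equal for inactive items. A slot is *initially free* or *finally free* if it is unused in the corresponding placement.

Paths are always simple and may consist of one vertex. To *shorten* a walk is to erase its loops. For a positive integer $L$, the program $\mathrm{LP}(L)$ asks for the following flows on paths of at most $L$ links.

1. *Routes.* Each active item sends one unit of flow from its source to its destination.

2. *Connectors.* A point $y$ lies in the spanning tree polytope of the complete graph on the active items and an extra vertex $\star$. Each item has $y$-degree at most 2. A flow of value $y_{ij}$ joins the sources of items $i$ and $j$.

3. *Supply.* Let the weight $w(v)$ be the route and connector flow on paths containing $v$, plus $L\sum y_{\star i}$ over the items $i$ with source $v$. One flow delivers at least $w(v)/L$ to every $v$ and draws at most 5 from each initially free slot. A second flow does the same from the finally free slots.

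4. *Capacity.* All these flows together put at most $12Lp_v$ on processor $v$ and at most $12Lb_e$ on link $e$.

The program can be solved in time polynomial in $N$ and $L$. We write each flow in a network with $L+1$ layers, solve, decompose the flows into walks and shorten them. Shortening only reduces weights and loads.

The program is feasible for $L=N^2$. Take any routes and link the items in one path ending at $\star$. The total weight is at most $2L$, which one free slot can supply. So we can compute the least feasible value $L^*$.

THEOREM 3.1. $L^*\le\mathrm{OPT}$.

PROOF. Take a schedule with $L$ phases. Each token follows a walk of at most $L$ links from an initially free slot to a finally free slot. Each move belongs to exactly one token.

For the routes, shorten the trajectories of the active items. For the connectors, suppose a token serves the first moves of the active items $i_1,\dots,i_m$, in that order. Put the path $\star,i_1,\dots,i_m$ in the tree. Join the sources of $i_s$ and $i_{s+1}$ by shortening the part of the token's walk from just after the first of these moves to just after the second.

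Charge each processor on a route or connector to an incident move of the walk from which that path was obtained. A move is charged at most four times. Charge the weight $L$ of the edge $\star i_1$ to the token. Each token is thus charged at most $5L$ weight, all of it on its own walk. It can supply this weight along shortened prefixes of its walk, and also along shortened suffixes.

Each move at $v$ accounts for at most one route, one connector and ten units of supply through $v$. There are at most $Lp_v$ such moves. The same count applies to links. □

## 4. ROUNDING THE CONTINUOUS SOLUTION

From now on we fix a solution of $\mathrm{LP}(L)$. Our aim is a schedule with $O(L)$ phases.

### 4.1 A Rounding Lemma

The following is a variant of the rounding theorems of Karp et al. and of Király, Lau and Singh [10].

LEMMA 4.1. *Let $x$ lie in the base polytope of a matroid. Let $Q$ be a nonnegative matrix with column sums at most $\Delta$. In polynomial time we can find a base whose indicator vector $x'$ satisfies $Qx'\le Qx+2\Delta$ in every row.*

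PROOF. Start with all rows enforced. Move to an extreme point of the polytope obtained by fixing the values of the enforced rows and all integral coordinates. Suppose $f>0$ coordinates are fractional.

By the usual uncrossing argument, the tight matroid constraints are spanned by a chain of sets. Each difference of consecutive sets has an integral sum, so it contains no fractional coordinate or at least two. These constraints thus have rank at most $f/2$ on the fractional coordinates. Hence at least $f/2$ rows are enforced.

One enforced row therefore sums to at most $2\Delta$ over the fractional coordinates. Release it and repeat. Its value can later rise by at most $2\Delta$. □

With a partition matroid, the lemma replaces a collection of random choices by fixed choices. Each row then exceeds its expectation by at most $2\Delta$.

One use of this is *halving*. Suppose $n$ objects carry nonnegative vectors, each with sum at most $\Delta$. Pair the objects, adding a dummy if necessary, and choose which member of each pair goes to which half. The halves have $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ objects. In every coordinate, each half gets at most half the total plus $4\Delta$.

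### 4.2 Bins

Divide the slots of each processor $v$ into $\lfloor c_v/2\rfloor$ *bins* of two or three slots. Call $\min(p_v,\lfloor c_v/2\rfloor)\ge p_v/3$ of these bins *gateways*.

Divide each link $e$ into $b_e$ channels that share its flow equally. Attach the channel ends at $v$ one at a time, each to the least loaded gateway of $v$. A channel carries at most $12L$, and the channels at $v$ carry at most $24Lp_v$ in all. So every gateway carries $O(L)$.

Let $B$ be the graph on bins whose edges are the channels and the pairs of bins in one processor. Moves along a matching of $B$, each into a free slot, form a legal phase.

We regard a free slot as holding a blank, so that every operation permutes the *contents* of slots.

LEMMA 4.2. *Let $X$ be a connected set of $O(1)$ bins that contains a blank. Any permutation of its contents can be performed by $O(1)$ moves within $X$.*

PROOF. Mark one blank. It can be swapped with any content in the same or an adjacent bin. First bring it to its target slot. Every bin has a slot other than that one, so it now suffices to transpose the contents of two other slots $x,y$ in equal or adjacent bins. Within one bin this is free.

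For adjacent bins, bring the marked blank along a shortest path to one of the two, say to a slot $s\ne x$ in the bin of $x$. Perform the swaps $(s\,y)$, $(y\,x)$ and $(x\,s)$, in that order. Then retrace the blank's path. □

### 4.3 Cells

We next round the routes and connectors, and merge the bins into groups that are large enough to work in. Let $q$ be a constant, to be fixed in §5.2. Constants in $O(\cdot)$ may depend on $q$.

A *cell* is a set of bins that has at least $q$ slots and induces a connected subgraph of $B$ of diameter $O(1)$. We write $|z|$ for the number of slots in cell $z$. For a family of disjoint cells, $H$ is the graph in which two cells are adjacent if they contain adjacent bins.

LEMMA 4.3. *In polynomial time we can find $O(1)$ preliminary phases, which deliver some items and leave the others in place. For the remaining instance we can find disjoint cells and integer weights $0\le\omega(z)=O(L)$ with these properties.*

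*(a) Each active item has a route in $H$ of at most $4L$ cells, from its initial slot to its final slot. At most $\omega(z)$ routes contain $z$.*

*(b) The cells of positive weight are the vertices of a forest $F\subseteq H$. Cell $z$ has degree at most $2\omega(z)$ in $F$, and each tree has weight at least $L$.*

*(c) A flow on paths of at most $4L$ cells delivers $\omega(z)/L$ to each $z$. It draws $O(1)$ from each initially free slot and puts $O(L)$ on each cell. There is also such a flow from the finally free slots.*

PROOF. *Lifting.* Lift every flow path to $B$, choosing its channels uniformly. One random number can select all the channels of a path, which keeps the number of lifted paths polynomial. A lifted path uses at most two bins per processor, and so at most $4L$ bins.

Define weights on bins as they were defined on processors. The bins of $v$ have total weight at most $2w(v)$. By doubling the supply flows and discarding the excess, we deliver to each bin exactly its weight divided by $L$.

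A lifted path through a bin either uses a channel there or ends there. Only $O(1)$ route and connector flow ends in a bin, so bin weights are $O(L)$. It follows that the total flow through each bin is $O(L)$.

*Rounding.* We choose one lifted route per item, and a spanning tree made of lifted connectors and edges at $\star$. Together these form a base of a direct sum of matroids. Rescale the supply into each bin to match the weight it gets from this base.

Three kinds of quantities are nonnegative linear functions of the base: the weight of a bin, $L$ times the supply drawn from a slot, and the supply passing through a bin. Each is $O(L)$ at the fractional point. One unit of weight adds $O(1)$ to their sum, and an element carries at most $4L$ weight. By Lemma 4.1, some base keeps all of them $O(L)$. Call the items adjacent to $\star$ in its tree *roots*.

*Merging.* Start with each bin as a cluster, and call a cluster *small* if it has fewer than $q$ slots. The traffic on an edge of $B$ is the number of chosen paths on it plus its supply flow. Let $\partial X$ be the traffic on the edges leaving a cluster $X$. Let $s(X)$ be $\partial X$ plus the number of chosen paths lying inside $X$. Initially $s(X)=O(L)$, and $s$ is subadditive under merging. Each round has two steps.

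First consider each small $X$ with $\partial X<1$. No chosen path leaves $X$. If $X$ holds an active item, then following the tree toward $\star$ shows that $X$ holds a root. So $X$ receives at least one unit of supply, and must contain a free slot. Deliver its items by Lemma 4.2 and delete their routes and tree edges. This leaves the number of free slots in $X$ unchanged. Since $X$ is never split later, supply drawn from its old free slots can be credited to the new ones. If $\partial X=0$, discard $X$.

A small cluster contains fewer than $q$ routes and fewer than $q$ connectors. So each remaining small cluster has $s(X)\le(2q+1)\partial X$. In the second step, each of them points to a neighboring cluster, chosen with probability proportional to the traffic between the two. The expected sum of $s(X)$ over the clusters pointing to $Y$ is at most $(2q+1)\partial Y=O(L)$. By Lemma 4.1 we can fix the pointers so that all these sums are $O(L)$.

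Take a minimal set of pointers covering every cluster that some pointer touches. It is a disjoint union of stars, and we merge each star. At most one leaf of a star fails to point to its center. So we still have $s=O(L)$ and diameter $O(1)$.

Each round at least doubles the least size of a small cluster. After $\lceil\log_2q\rceil$ rounds none is left, and the clusters are our cells.

Project all paths to $H$ and shorten them. Let $\omega(z)$ count the routes and connectors containing $z$, plus $L$ if $z$ holds a root. Then $\omega(z)\le s(z)+L$, and (a) holds. Let $F$ be a spanning forest of the union of the routes and connectors. Every component holds a root, which gives (b). Finally, $\omega(z)$ is at most the total weight of the bins of $z$, so we may discard supply until exactly $\omega(z)/L$ arrives. Each supply flow then puts at most $\partial z+\omega(z)/L$ on $z$, which gives (c). □

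LEMMA 4.4. *Let $0<\delta\le1$. Let $d_1,d_2,\dots$ be nonnegative vectors on the cells, each with sum at least $\delta L$, such that $\sum_jd_j\le\omega$. For each $j$ we can find an access path of at most $4L$ cells, from an initially free slot to a cell where $d_j>0$. Each slot starts $O(1/\delta)$ of these paths, and each cell lies on $O(L/\delta)$. The same holds for finally free slots.*

PROOF. Let $j$ choose a cell in proportion to $d_j$, and then a supply path into that cell in proportion to its flow. By (c), the bounds hold in expectation. Multiply the rows for the slots by $L$ and apply Lemma 4.1 with $\Delta=5L$. □

## 5. ROUTING THROUGH FULL MEMORY

### 5.1 Timetables

A *walk* is now a sequence of cells, called its steps, in which consecutive cells are equal or adjacent. Its length is the number of steps. A *timetable* gives each walk an interval of integer times. During that interval the walk goes through its steps in order, spending at least one time unit on each.

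A token may have to visit the same cell many times, so the theorem of [12] does not apply to its walk. We extend that theorem to walks whose repeated visits are evenly spread.

Call a family of walks *$(A,D)$-regular* if two conditions hold.

- Each walk has length at most $D$, and each cell is visited at most $D$ times in all.
- There are rates $\lambda_{jz}\ge0$, with $\sum_j\lambda_{jz}\le1$ for every $z$, such that any $n$ consecutive steps of walk $j$ visit $z$ at most $A(\lambda_{jz}n+\sqrt n)$ times.

LEMMA 5.1. *For each $A\ge1$ there is an integer $k=k(A)$ such that every $(A,D)$-regular family has a timetable of length $O(D)$ with at most $k$ walks at any cell at any time. It can be found in expected polynomial time.*

PROOF. We refine the timing scale by scale, as in [12]. A walk joins the random analysis at a scale set by its rate, an idea also found in [1]. Constants in this proof depend only on $A$.

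We use the algorithmic local lemma [14]. Suppose bad events are determined by independent variables, and each has probability at most $p$ and shares variables with at most $d$ others. If $ep(d+1)\le1$, an outcome avoiding all of them can be found in expected polynomial time.

Work in continuous time. Initially all walks start at time 0 and each step lasts 1. Step durations will stay in $[1/2,2]$. So in an interval of length $t\ge1$, the time that walk $j$ spends at $z$ is at most
$$8A(\lambda_{jz}t+\sqrt t).\tag{1}$$

Let $R_z(I)=\{j:\lambda_{jz}\le I^{-1/2}\}$. The invariant at scale $I$ is the following. For every $z$ and every interval of length $t\ge I$, the walks of $R=R_z(I)$ spend total time at most
$$\Big(\rho+16A\sum_{j\in R}\lambda_{jz}\Big)t\tag{2}$$
at $z$, where $1\le\rho\le2$. This holds initially with $I=D$ and $\rho=1$.

Let $I\ge I_0$, a large constant, and put $I'=\lceil\sqrt I\rceil$. By (1), a walk outside $R_z(I)$ spends at most $16A\lambda_{jz}t$ at $z$ when $t\ge I$. So (2) also holds for the larger set $R=R_z(I')$, still for $t\ge I$. Let $\rho_z$ be its coefficient, and let $n(s)$ count the walks of this set that are at $z$ at time $s$.

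For each walk $j$, draw an independent uniform value from $\{0,\dots,2I-1\}$ at each multiple of $I^2$. Let $u_j$ interpolate these values linearly, and move time $s$ of the walk to $s+u_j(s)$. Durations change by a factor within $1\pm2/I$.

Let $J=[a,a+t]$ have integer ends, with $I'\le t\le2I'+2$. Let $X$ be the time that the walks of $R_z(I')$ now spend at $z$ during $J$. View the drawn values as floors of uniform reals in $[0,2I)$, and let $U$ be the interpolation of those reals at $a$.

If $s+u_j(s)\in J$, then $|s-a|\le2I$, and so $|u_j(s)-U|\le5$. One of the two interpolation coefficients is at least $1/2$. Hence the law of $U$, which is the same for all $j$, is a mixture of uniform laws on intervals of length at least $I$. Therefore
$$\mathbb EX\le\Big(1+\frac2I\Big)\int_{a-5}^{a+t+5}\mathbb E\,n(y-U)\,dy\le\Big(1+\frac2I\Big)(t+10)\rho_z=\rho_zt+O(1).$$

By (1), $X$ is a sum of independent terms of size $O(I^{1/4})$, and its mean is $O(I^{1/2})$. The Chernoff bound gives
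$$\Pr\big[X>\rho_zt+I^{7/16}\big]\le\exp\big(-\Omega(I^{1/8})\big).$$

This event involves only those walks of $R_z(I')$ that were at $z$ during $[a-2I,a+t]$. By (2) there are $O(I)$ of them, and it involves $O(1)$ values of each. Each value is involved in events for $O(I^2)$ cells and $O(I^3)$ intervals. So the local lemma lets us avoid all these events.

Any interval of length at least $I'$ splits into pieces with lengths in $[I',2I']$. Each piece lies in some $J$ that is longer by at most 2. So the invariant holds at scale $I'$, with $\rho$ increased by $O(I^{-1/16})$.

Repeat until $I<I_0$. The scales fall by square roots, so for large $I_0$ the sums of $1/I$ and of $I^{-1/16}$ are small. This keeps $\rho\le2$ and the durations in $[1/2,2]$. The total delay is $O(D)$.

By (1) and (2), all walks together now spend at most $(2+16A)I_0$ at $z$ in any interval of length $I_0$. A walk that is at $z$ at time $s$ spends at least $1/2$ there during $[s-2,s+2]$. So the number of such walks is bounded in terms of $A$. Sampling at the multiples of $1/2$ skips no step and gives the timetable. □

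### 5.2 Lanes

From here on, $A$ is the absolute constant of Lemma 6.3, which does not depend on $q$. We put $k=k(A)$ and $q=16k+72$.

We have no empty buffers, so we borrow occupied slots and restore them by running the motion backwards. This is the uncomputation of Bennett [2], applied to full memory in the spirit of [4].

A *lane* consists of $2k$ slots in each cell, $k$ for even times and $k$ for odd times. Given a timetable, assign each walk its own slot of the right parity at each time. Between consecutive times, swap the contents of the walk's two slots. The swaps of different walks are disjoint. So each walk carries one content along with it, while the other contents of the lane are shuffled.

Suppose each walk carries a blank, and at each time does $O(1)$ swaps within its two current cells. These swaps and the blank lie in a connected set of $O(1)$ bins of those cells, so Lemma 4.2 performs them. The work of one walk shares a cell with that of fewer than $4k$ others. By greedy coloring, each time unit costs $O(1)$ phases.

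LEMMA 5.2. *Let $x_j$ be occupied slots and $h_j$ free slots, all distinct. Suppose $h_j$ is joined to $x_j$ by a path of $O(L)$ cells, and each cell lies on $O(L)$ of these paths. Then $O(L)$ phases suffice to move each item from $x_j$ to $h_j$, with no other net change.*

PROOF. Halve the pairs twice and treat the four groups in turn. A group has at most $|z|/4+12$ slots in cell $z$. So there is room for two lanes, and for spare slots $x_j'$ and $h_j'$ in the cells of $x_j$ and $h_j$. The paths are regular with all rates zero, so Lemma 5.1 gives a timetable.

Let $\Phi$ be the following permutation. Each path swaps $h_j$ with its first slot in the first lane, runs along that lane, and swaps its last slot with $x_j'$. Define $\Psi$ in the same way from $h_j'$ to $x_j$, using the second lane. These two permutations act on disjoint slots, so they commute. Let $\sigma$ swap each $x_j$ with $x_j'$. We make three passes.

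1. Perform $\Phi$, doing each swap of $\sigma$ on arrival. The blanks travel from $h_j$ to $x_j$.
2. Perform $\Phi^{-1}$ and $\Psi^{-1}$ together. The blanks travel in the second lane to $h_j'$.
3. Perform $\Psi$. The blanks return to $x_j$.

In each pass every path carries a blank, so each pass takes $O(L)$ phases. The net effect is $\Phi^{-1}\sigma\Phi$, which swaps each $h_j$ with $x_j$. □

The *rotation* of slots $u_1,\dots,u_m$ moves the content of each slot to the next, and that of $u_m$ to $u_1$. A walk *serves* the rotation if some segment of it visits the cells of $u_1,\dots,u_m,u_1$ in this order. A walk may serve several rotations, on disjoint segments.

LEMMA 5.3. *Consider rotations of disjoint sets of occupied slots. Suppose each has at most four slots in any cell, and together they have at most $|z|/2+12$ slots in cell $z$. Suppose they are served by an $(A,O(L))$-regular family of walks that start at free slots, with $O(1)$ walks per slot. Then $O(L)$ phases suffice to perform them, with no other net change.*

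PROOF. Split the walks into $O(1)$ groups with distinct starting slots, and halve each group twice. A group now starts from at most $|z|/4+6$ slots of $z$. This leaves at least $|z|/4-18\ge4k$ slots for two lanes. Treat the groups in turn, using Lemma 5.1.

Each walk swaps its blank into the first lane and then runs along both lanes. Call these swaps *transport*. To serve a rotation, it also swaps its current slot in the second lane with $u_1,\dots,u_m,u_1$ as it passes them. Afterwards we undo all the transport swaps in reverse order, omitting the others. The carried blanks take part only in transport, so they accompany the walks in both passes.

The net effect is the product of the omitted swaps, each conjugated by the transport that precedes it. Transport never touches a slot $u_i$. Under transport alone, a walk's slot in the second lane always holds the original content of one fixed slot $g$. So a rotation contributes $(g\,u_1),\dots,(g\,u_m),(g\,u_1)$, in that order. This product fixes $g$ and is the required rotation. Two walks with the same $g$ are never under way at the same time, so the contributions do not interfere. □

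## 6. AN APPROXIMATION ALGORITHM

### 6.1 Parking

Draw an arc from the initial slot of each active item to its final slot. The arcs form cycles and *chains*. A chain starts at a finally free slot and ends at an initially free slot. A slot that is free at both times counts as a chain by itself.

A *block* is a sequence of consecutive slots in a cycle or in the interior of a chain. Its *cost* is the total length of the routes of its items. We cut the cycles and chains into blocks, and pass items between blocks by parking them, as in [15]. The difficulty is that a slot borrowed for parking may be needed by its own chain.

LEMMA 6.1. *We can find disjoint blocks of cost $O(L)$ such that, once each block has been rotated, the remapping can be finished in $O(L)$ phases.*

PROOF. Let the integer $K$ bound the number of paths per slot in Lemma 4.4 for $\delta=1$, and let $\Lambda=\max(4,2K)$. A cycle or nonempty chain interior of cost below $\Lambda L$ forms one *light* block. Cut the others into *heavy* blocks of cost between $\Lambda L$ and $3\Lambda L$.

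Call the first slot of a block its *leader*. Rotating a block delivers all its items but the last. That item now sits in the leader and must go to the next leader, or to the end of the chain. Light cycles are thus finished. The first item of each nontrivial chain has still to move.

For each heavy block, divide the vector that counts its routes at each cell into $\Lambda$ equal parts. By Lemma 4.4, each heavy block gets $\Lambda$ access paths, with at most $K$ from any slot. By Hall's theorem we can keep two paths per block, with all their initially free slots distinct. In the same way, give each heavy block two finally free slots.

Each chain has exactly one free slot of each kind. So the pairs of slots given to the blocks define two matchings on the set of chains. Their union is bipartite. Color the chains red and blue so that every pair gets both colors, and color the cycles red.

We first finish the red chains and cycles. Each heavy block parks in its initially free slot that belongs to a blue chain. We then finish the blue chains. Each of their heavy blocks parks in its finally free slot that belongs to a red chain, which is free by now. Each color takes two applications of Lemma 5.2.

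1. Move the item in each heavy leader to its parking slot. In a chain with a light block, move the item in the leader to the end of the chain.
2. Move the parked items, and the first item of each chain, to their final slots.

The parking slots are then free again. Each move has a path inside one route, or inside the routes of one block and an access path. These paths have $O(L)$ cells. Each route and access path is used $O(1)$ times, so each cell lies on $O(L)$ of them. □

### 6.2 Splitting the Rotations

The routes of a block may cross one another many times. We now remove this repetition.

A *task* is a rotation together with a walk that visits the cells of its slots in order. We require each cell to be visited at most three times and to contain at most four of the slots. A *layer* is a set of tasks on disjoint occupied slots with three properties:

- each walk has length $O(L)$;
- the walks visit each cell $z$ at most $O(\omega(z))$ times in all;
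- the tasks have at most $|z|/2+12$ slots in $z$.

The factorization below is of the kind associated with noncrossing partitions [3]. What we add is a choice of factors that controls the walks.

LEMMA 6.2. *The rotation of all the blocks is a product of at most ten layers.*

PROOF. Let a block have slots $x_1,\dots,x_m$, and let $P_i$ be the route from $x_i$ to $x_{i+1}$. We decompose intervals of indices recursively, starting with $[1,m]$ at depth 0.

Given $[a,b]$ with $a<b$, put $i_1=a$. While $i_s<b-1$, let $i_{s+1}$ be the largest index below $b$ whose route meets $P_{i_s}$. Consecutive routes meet, so the sequence increases and ends at some $i_h=b-1$. Selected routes that are not consecutive in this sequence are disjoint.

Deleting the selected arcs cuts $[a,b]$ into the child intervals
$$\{a\},\ [i_1+1,i_2],\ \dots,\ [i_{h-1}+1,i_h],\ \{b\}.$$
Let $f$ rotate the first slots of the children, and let $g$ rotate their last slots. The rotation of $[a,b]$ can be done by rotating each child and then applying $f$. It can also be done by applying $g$ and then rotating each child. Use $f$ at even depths and $g$ at odd depths.

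A slot of $f$ or $g$ is an end of a child. That child is a singleton, or else its ends become singletons at the next depth. So the rotations at depths of the same parity are disjoint. By induction, the block is rotated by performing all the $g$'s and then all the $f$'s.

Consecutive slots of $f$ or $g$ can be joined by a path within one selected route or two consecutive ones. Concatenate these paths. A cell lies on at most two selected routes, and they are consecutive. So the cell is visited at most three times and contains at most four of the slots. Each route is selected at most once in the whole recursion and is used for at most two paths. We thus have two sets of tasks with the first two properties of a layer.

For the third property, cut the slots of each task into runs of two or three, and choose a representative from each run. By Lemma 4.1 we can have at most $|z|/2+2$ representatives in $z$. The task is the product of three stages.

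1. In each run, rotate the slots from the representative to the end.
2. Rotate the representatives.
3. In each run, rotate the slots from the start to the representative.

Each of these rotations uses a segment of the task's walk. The second stage is a layer. The tasks of the first and third stages have at most three slots, so halving turns each of these stages into two layers. □

### 6.3 Tours

It remains to assign the tasks of a layer to tokens. The tasks are independent, and we use this freedom to make the walks of the tokens regular. The cutting of the forest below follows the usual approach to min-max tree covers [7].

LEMMA 6.3. *There is an absolute constant $A$, independent of $q$, with the following property. For any layer, we can find an $(A,O(L))$-regular family of walks that serves its tasks. The walks start at initially free slots, with $O(1)$ walks per slot.*

PROOF. Choose $\tau=O(L)$ at least as large as $L$, the length of every task, the number of tasks through any cell, and every degree in $F$.

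*Stars.* For $\ell$ a power of two, class $\ell$ consists of the tasks with length in $[\ell,2\ell)$. Let $n_\ell(z)$ count the tasks of this class through $z$. We divide each class into *stars*. A star $S$ is a set of tasks through a common cell, its *hub*, and it has a budget $W_S$. Let $r(z)$ count the tasks of the class through $z$ that are not yet in a star.

While some $r(z)\ge\tau/\ell$, form a star from $\lceil\tau/\ell\rceil$ of those tasks, with $W_S=\ell|S|$. After that, repeatedly choose a cell $z$ with $r(z)>0$ that maximizes $\max(\ell\,r(z),n_\ell(z))$. Form a star from all its remaining tasks, with this maximum as the budget. Every budget is at most $2\tau$. Call a star *padded* if $W_S>\ell|S|$. The padded stars with hub $z$ have total budget at most $\sum_\ell n_\ell(z)\le\tau$.

Let $n_S(z)$ count the tasks of $S$ through $z$. We claim that for every $z$,
$$\sum_S\frac{n_S(z)}{W_S}\le8.\tag{3}$$
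Stars of the first kind have $W_S\ge\tau$, so together they contribute at most 1. Number the other class-$\ell$ tasks through $z$ in reverse order of removal. When the $m$th was removed we had $r(z)\ge m$. So its star has budget at least $\max(\ell m,n_\ell(z))\ge\sqrt{\ell m\,n_\ell(z)}$. Summing the reciprocals over $m\le n_\ell(z)$ gives at most $2/\sqrt\ell$. The sum of this over all classes is less than 7, which proves (3).

*Ordering a star.* Order the tasks of $S$ by recursive halving, a standard device in discrepancy theory [5]. The vector of a task is the indicator of its cells, so $\Delta\le2\ell$. A group at depth $d$ has at least $\lfloor|S|/2^d\rfloor$ tasks, and at most $n_S(z)/2^d+16\ell$ of them pass through $z$. Any $m$ consecutive tasks lie in at most two groups at the largest depth with $|S|/2^d\ge m$. So at most $4m\,n_S(z)/|S|+32\ell$ of them pass through $z$.

A *loop* at $z$ is a walk that starts at $z$ and ends at or next to $z$. The walk of a task followed by its reverse is a closed walk. The task's *circuit* is the loop that goes twice around this closed walk, starting at the hub. It serves the task, has length in $[4\ell,8\ell)$, and visits each cell at most 12 times.

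The loop of a star consists of its circuits in order. In a padded star, each circuit is followed by $\lceil W_S/|S|\rceil$ idle steps at the hub. In either case each task takes at least $W_S/|S|\ge\ell$ steps, and the loop has length between $W_S$ and $10W_S$.

So $n$ consecutive steps of this loop meet $m\le n|S|/W_S+2$ circuits. The number of these circuits that pass through $z$ is at most
$$\frac{4m\,n_S(z)}{|S|}+\min(m,32\ell)\ \le\ \frac{4n\,n_S(z)}{W_S}+16\sqrt n.\tag{4}$$
Here we used $m\le n/\ell+2$ and $\min(n/\ell,32\ell)\le6\sqrt n$.

*Joining the stars.* Every hub has positive weight, so it lies in $F$. Root each tree of $F$ and process its cells from the leaves upward. At a cell $z$, collect these loops:

- the loop of each unpadded star with hub $z$;
- one loop that concatenates all the padded stars with hub $z$;
- for each child $z'$, the loop consisting of $z$, the remainder left at $z'$, and $z'$.

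Sort them by decreasing length. Concatenate them in this order, closing off a *tour* whenever the length reaches $\tau$. What is left has length below $\tau$ and is the *remainder* at $z$.

At the root of the tree, form one *final tour*. It consists of the remainder followed by a depth-first walk of a subtree containing the root. The subtree has $L$ cells, or is the whole tree if that is smaller. In both cases its weight is at least $L$. Every tour has length $O(L)$, and together the tours visit each $z$ at most $O(\omega(z))$ times.

*Rates.* Consider $n$ consecutive steps of a tour. They meet at most two stars partially, and (4) applies to these. A star contained in them has $W_S\le n$. So the circuits contribute at most
$$48\,n\sum_{S\text{ in the tour}}\frac{n_S(z)}{W_S}+384\sqrt n$$
visits to $z$. Take the sum in this expression as a rate. By (3), these rates add up to at most 8 over all tours.

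Now consider the visits to $z$ outside circuits. Give an extra rate of 1 to each of the following: the last tour formed at $z$, the tour containing the padded stars of $z$, the tour containing the loop for $z$ at its parent, and the final tour.

Any other tour with such visits was formed at $z$, and has them only at the starts of its loops. If the next tour formed at $z$ has $m$ loops, then by the sorting every loop of the present tour has length at least $\tau/m$. So the present tour has at most $nm/\tau+1$ such visits in $n$ steps, and we give it an extra rate of $m/\tau$. There are at most $2\tau$ loops at $z$, so these rates add up to at most 2.

All the rates at $z$ thus sum to at most 14. Dividing them by 14 shows that the tours are regular with an absolute constant.

*Tokens.* For a final tour, let $d_j$ be $\omega$ restricted to its subtree. For any other tour, let $d_j$ count its visits to each cell. Each $d_j$ has sum at least $L$, and $\sum_jd_j=O(\omega)$. After scaling by a constant, Lemma 4.4 gives each tour an access path.

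The walk for a tour follows the access path, continues to the end of the tour, and then goes around the whole tour once. Access paths are simple, so this changes the regularity constant by an absolute factor. Lengths and total visits remain $O(L)$. □

### 6.4 The Algorithm

ALGORITHM 6.1.

- *Compute $L=L^*$ and a solution of $\mathrm{LP}(L)$.*
- *Perform the preliminary phases and form the cells (Lemma 4.3).*
- *Form the blocks (Lemma 6.1) and split their rotation into layers (Lemma 6.2).*
- *For each layer in turn, build its walks (Lemma 6.3) and perform it (Lemma 5.3).*
- *Finish by parking (Lemma 6.1).*

THEOREM 6.4. *There is an absolute constant $C$ with the following property. Consider unit-size items on any connected undirected network, with any bandwidths and port limits, with $c_v\ge2$ for all $v$ and $M\ge1$. Algorithm 6.1 completes the remapping in at most $CL^*$ phases, and its expected running time is polynomial in $N$. In particular,*
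$$L^*\le\mathrm{OPT}\le CL^*.$$

PROOF. The preliminary step takes $O(1)$ phases. A layer permutes only occupied slots, so the initially free slots are free before each layer and before parking begins. Each of the at most ten layers takes $O(L^*)$ phases, and so does parking.

The constants were fixed in the order $A$, $k$, $q$, and all others depend only on these. Every construction takes polynomial time, except that Lemma 5.1 takes expected polynomial time. The lower bound is Theorem 3.1. □

The theorem also tells us how much memory is enough to set aside for communication. Let $\mathrm{OPT}_\infty$ be the optimum when memory is unlimited.

COROLLARY 6.5. *In the setting of Theorem 6.4, let the port limits be finite and let $0<\varepsilon\le1$. Suppose each processor $v$ has at least $\varepsilon p_v$ free slots both before and after the remapping. Then $\mathrm{OPT}=O(\mathrm{OPT}_\infty/\varepsilon)$.*

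PROOF. Let $L=\lceil\mathrm{OPT}_\infty/\varepsilon\rceil$ and $f_v=\lceil\varepsilon p_v\rceil\le\min(p_v,c_v)$. Take the routes from an optimal schedule with unlimited memory. At most $Lf_v$ of them contain $v$, and at most $L\min(b_e,N)$ use link $e$.

Join the active items with source $v$ in one path ending at $\star$, using connectors that consist of $v$ alone. Then $w(v)\le3Lf_v$, so $v$ can supply itself from its own free slots. The total flow at $v$ is at most $8Lf_v$. Thus $\mathrm{LP}(L)$ is feasible, and Theorem 6.4 applies. □

## 7. CONCLUSION

We have determined, up to a constant factor, the time needed to remap unit-size items on any connected undirected network whose processors each have at least two slots and which has at least one free slot. That time is governed by three kinds of flow: the routes of the items, a tree that links the transfers, and the supply of free memory to both. Displacing and restoring the other data costs only a further constant factor.

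The requirement of two slots cannot simply be dropped. On a path of three one-slot processors, two items can never change order, although $\mathrm{LP}(L)$ is feasible for large $L$.

Our constant is large, and we have not tried to reduce it. On a complete network without bandwidth or port limits, the algorithm of [15] gives a better factor. The running time is polynomial in the number of slots, not in its logarithm. We leave open a practical constant, a distributed algorithm, and the case of indivisible items of unequal sizes.

## 8. REFERENCES

[1] ANDREWS, M., FERNÁNDEZ, A., HARCHOL-BALTER, M., LEIGHTON, T., AND ZHANG, L. General dynamic routing with per-packet delay guarantees of O(distance + 1/session rate). *SIAM J. Comput. 30* (2000).

[2] BENNETT, C. H. Logical reversibility of computation. *IBM J. Res. Develop. 17* (1973).

[3] BIANE, P. Some properties of crossings and partitions. *Discrete Math. 175* (1997).

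[4] BUHRMAN, H., CLEVE, R., KOUCKÝ, M., LOFF, B., AND SPEELMAN, F. Computing with a full memory: catalytic space. In *Proc. STOC* (2014).

[5] CHAZELLE, B. *The Discrepancy Method.* Cambridge University Press, 2000.

[6] DEMAINE, E. D., FEKETE, S. P., KELDENICH, P., MEIJER, H., AND SCHEFFER, C. Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch. *SIAM J. Comput. 48* (2019).

[7] EVEN, G., GARG, N., KÖNEMANN, J., RAVI, R., AND SINHA, A. Min-max tree covers of graphs. *Oper. Res. Lett. 32* (2004).

[8] HALL, J., HARTLINE, J., KARLIN, A. R., SAIA, J., AND WILKES, J. On algorithms for efficient data migration. In *Proc. SODA* (2001).

[9] HOLYER, I. The NP-completeness of edge-coloring. *SIAM J. Comput. 10* (1981).

[10] KARP, R. M., LEIGHTON, F. T., RIVEST, R. L., THOMPSON, C. D., VAZIRANI, U. V., AND VAZIRANI, V. V. Global wire routing in two-dimensional arrays. *Algorithmica 2* (1987). Also KIRÁLY, T., LAU, L. C., AND SINGH, M. Degree bounded matroids and submodular flows. *Combinatorica 32* (2012).

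[11] KORNHAUSER, D., MILLER, G., AND SPIRAKIS, P. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. In *Proc. FOCS* (1984).

[12] LEIGHTON, F. T., MAGGS, B. M., AND RAO, S. B. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica 14* (1994).

[13] MCMANAMON, L., AND YU, J. Makespan bounds for synchronous pebble motion on graphs. arXiv:2611.05839, 2026.

[14] MOSER, R. A., AND TARDOS, G. A constructive proof of the general Lovász local lemma. *J. ACM 57* (2010).

[15] PINAR, A., AND HENDRICKSON, B. Interprocessor communication with memory constraints. In *Proc. SPAA* (2000). Journal version: Interprocessor communication with limited memory. *IEEE Trans. Parallel Distrib. Syst. 15* (2004).

[16] ROTHVOSS, T. A simpler proof for O(congestion + dilation) packet routing. arXiv:1206.3718, 2012.

[17] SRINIVASAN, A., AND TEO, C.-P. A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria. *SIAM J. Comput. 30* (2001).
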